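# Gamma Kernel Regression of Diverging Degree for Time Series, with Efficient Estimation of Analytic Functions up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local polynomial regression with asymmetric kernels for a stationary, strongly mixing process whose regressor is nonnegative and has a positive density. Gospodinov and Hirukawa (2008) proved asymptotic normality for degrees zero and one. Under weaker mixing and smoothing conditions, we prove it for every fixed degree and, with the Gamma kernel, for degrees that diverge at a restricted rate. In the latter case one Bessel function formula gives the variance in the interior, at the origin and in between. If the regression function is analytic near the design point, the rate improves from $T^{2/5}$ to $(T/\log T)^{1/2}$ in the interior and to $T^{1/2}/\log T$ at the origin. For functions that are analytic with polynomial growth in a known parabolic region, and under a lower bound on the tail of the design density, one choice of degree and smoothing parameter attains the exact asymptotic minimax risk of the Gaussian-error model at all these points, for bounded symmetric losses. We also derive the boundary limit law of the re-weighted Nadaraya-Watson estimator, which was left open.

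**Keywords:** Local polynomial regression; strong mixing; Gamma kernel; Laguerre polynomials; analytic functions; asymptotic efficiency.

**JEL classification numbers:** C13; C14; C22.

## 1 Introduction

This paper asks how accurate an asymmetric kernel regression can be when the degree of the local fit grows with the sample. Let $\{(X_t,Y_t)\}$ be strictly stationary and strongly mixing, with $X_t\ge0$. For a known function $\phi$, the target is

$$m(x)=E\{\phi(Y_t)\mid X_t=x\}.\tag{1}$$

Kernels supported on $[0,\infty)$ suit this problem because they place no weight outside the range of the regressor. The leading examples are the Gamma kernel of Chen (2000) and the Inverse Gaussian (IG) and Reciprocal Inverse Gaussian (RIG) kernels of Scaillet (2004). Chen (2002) used asymmetric kernels for local linear (LL) fitting with independent data. Gospodinov and Hirukawa (2008), henceforth GH, obtained limit laws for the Nadaraya-Watson (NW), LL and re-weighted Nadaraya-Watson (RNW) estimators under strong mixing, except for RNW at the boundary.

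Later work on the Gamma kernel includes limit laws for NW with independent data (Shi and Song, 2016) and with ergodic data and martingale difference errors (Rosa and Nogueira, 2016). Funke and Hirukawa (2025) give uniform rates. All these fits have degree zero or one. Their bias generally limits them to the rate $T^{2/5}$, however smooth $m$ may be.

Other methods avoid this limit. For symmetric kernels, Masry and Fan (1997) treat any fixed degree under mixing, and Hall and Racine (2015) select an unbounded degree by cross-validation. Kernels of infinite order are studied by McMurry and Politis (2004) and Hansen (2005). Chen and Christensen (2015) prove asymptotic normality of series estimators under $\beta$-mixing. Exact minimax constants for analytic functions are due to Golubev, Levit and Tsybakov (1996) in Gaussian noise, and to Artiles and Levit (2003) for special deterministic designs on an interval. We know of no limit theory for asymmetric kernel fits of diverging degree. Nor do we know of an exact efficiency result that covers the boundary layer of an unknown, dependent random design.

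We improve the theorems of GH in three steps. Theorem 1 weakens their conditions, allows any fixed degree and adds the missing RNW case. Theorem 2, the main result, lets the degree of the Gamma kernel fit diverge without strengthening the mixing condition. For locally analytic $m$ it yields a centered normal limit at a rate within a logarithm of $T^{1/2}$. Theorem 3 concerns functions analytic in a known parabolic region, under a tail condition on the design. It shows that with Gaussian errors no estimator can improve on the resulting variance in the minimax sense.

Section 2 gives the estimators and the results, and Section 3 concludes. Appendix A proves the theorems, using the auxiliary results in Appendix B.

We write $c,C$ for positive constants that may change from line to line, and $\xi$ for a standard normal variable. $J_\nu$ and $I_\nu$ are the Bessel and modified Bessel functions of the first kind. The relation $A_T\sim B_T$ means $A_T/B_T\to1$. Formula numbers preceded by "NIST" refer to Olver et al. (2010).

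## 2 Local Polynomial Regression Using Asymmetric Kernels

### 2.1 The Estimators

For a design point $x$ and a smoothing parameter $b>0$, the Gamma, IG and RIG kernels $K(u)=K_{x,b}(u)$ are, respectively,

$$\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad \frac{e^{-(u-x)^2/(2bx^2u)}}{\sqrt{2\pi bu^3}},\qquad \frac{e^{-(u-x+b)^2/(2bu)}}{\sqrt{2\pi bu}}.$$

They are defined for $x\ge0$, $x>0$ and $x>b$, respectively, and vanish for $u<0$. The fit of degree $p$ is the minimizer $(\hat\beta_0,\dots,\hat\beta_p)$ of

$$\sum_{t=1}^T\Big\{\phi(Y_t)-\sum_{j=0}^p\beta_j(X_t-x)^j\Big\}^2K(X_t).$$

We put $\hat m_p(x)=\hat\beta_0$, so that $\hat m_0$ is NW and $\hat m_1$ is LL.

The RNW estimator $\hat m^{rnw}(x)$ of Hall and Presnell (1999) averages the $\phi(Y_t)$ with weights proportional to $p_tK(X_t)$. The probabilities $p_t$ maximize $\sum\log p_t$ subject to $\sum p_t(X_t-x)K(X_t)=0$. They equal $T^{-1}\{1+\hat\lambda(X_t-x)K(X_t)\}^{-1}$, where $\hat\lambda$ is the unique solution of the constraint that makes them all positive.

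### 2.2 Asymptotic Properties

Let $\epsilon_t=\phi(Y_t)-m(X_t)$ and $\sigma^2(u)=E(\epsilon_t^2\mid X_t=u)$. Let $f$ be the density of $X_t$, and let $\alpha(k)$ be the strong mixing coefficients of $\{(X_t,\epsilon_t)\}$. The design point may be any sequence $x=x_T\to x_0\in[0,\infty)$. We assume:

**(B1)** The density $f$ is bounded, and is bounded away from zero on compact subsets of $[0,\infty)$. The densities of $(X_0,X_k)$ are bounded uniformly in $k\ge1$. Both $f$ and $\sigma^2$ are continuous at $x_0$, and $v_0=\sigma^2(x_0)/f(x_0)>0$.

**(B2)** For some $\delta>2$ and some even $q\ge0$, with $\omega(u)=(1+u)^q$,

$$|m(u)|+E(|\epsilon_0|^\delta\mid X_0=u)\le C\omega(u),$$

$$E\{(1+|\epsilon_0|)(1+|\epsilon_k|)\mid X_0=u,X_k=v\}\le C\omega(u)\omega(v)\quad(k\ge1).$$

**(B3)** $\sum_k\alpha(k)^{(\delta-2)/(2\delta-2)}<\infty$.

Condition (B2) follows from (A3) of GH. Their (A4) gives $\alpha(k)=O(k^{-\beta})$ for some $\beta>1+\delta/(\delta-2)$, and so implies (B3). For the LL slope they need $\beta>3+\delta/(\delta-2)$, and they anticipate a further strengthening for higher degrees. We use (B3) for all degrees. We also drop their conditions (A6) and (A6'), which tie the mixing rate to $b$.

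For a fixed degree, the limit is described by a scale $h$ and a profile $k$:

| Kernel and design point | $h$ | $k(z)$ |
|---|---|---|
| Gamma or RIG, $x/b\to\infty$ | $(bx)^{1/2}$ | standard normal density |
| IG, $x>0$ | $(bx^3)^{1/2}$ | standard normal density |
| Gamma, $x/b\to\kappa\in[0,\infty)$; RIG, $x/b\to\kappa\in(1,\infty)$ | $b$ | $K_{\kappa,1}(\kappa+z)$ |

Put $\mathbf z=(1,z,\dots,z^p)^\top$ and $\mathbf k_p(z)=(\int\mathbf z\mathbf z^\top k)^{-1}\mathbf z\,k(z)$.

**Theorem 1.** *Assume (B1)–(B3), one of the cases in the table, $b\to0$ and $Th\to\infty$.*

*(a) If $p$ is fixed and $m\in C^{p+1}$ near $x_0$, then*

$$\Big[h^j\Big\{\hat\beta_j-\frac{m^{(j)}(x)}{j!}\Big\}\Big]_{j=0}^p=h^{p+1}\Big\{\frac{m^{(p+1)}(x_0)}{(p+1)!}\int z^{p+1}\mathbf k_p+o_p(1)\Big\}+\frac{Z_T}{\sqrt{Th}},$$

*where $Z_T\xrightarrow{d}N(0,v_0\int\mathbf k_p\mathbf k_p^\top)$.*

*(b) If $p=0$ and $m\in C^2$ near $x_0$, the first term on the right may be replaced by*

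$$m'(x)\frac{\int(u-x)Kf}{\int Kf}+h^2\Big\{\frac{m''(x_0)}2\int z^2k+o_p(1)\Big\}.$$

*(c) Exclude $\kappa=0$ and let $m\in C^2$ near $x_0$. There is a unique $\lambda_0$ with $\inf_z(1+\lambda_0zk)>0$ and $\int zk/(1+\lambda_0zk)=0$. Let $k^*$ be the density proportional to $k/(1+\lambda_0zk)$. Then the RNW estimator exists with probability tending to one, and*

$$\hat m^{rnw}(x)-m(x)=h^2\Big\{\frac{m''(x_0)}2\int z^2k^*+o_p(1)\Big\}+\frac{Z_T}{\sqrt{Th}},\qquad Z_T\xrightarrow{d}N\Big(0,v_0\int k^{*2}\Big).$$

**Proof.** See Appendix A. ■

From now on $K$ is the Gamma kernel and $p$ may depend on $T$. Write

$$n=p+1,\qquad w=nb,\qquad s=\sqrt{b(x+b)},$$

and let $f_T$ be the infimum of $f(u)$ over $u\ge0$ with $|u-x|\le8\sqrt{w(x+w)}$. We require:

**(B4)** $b(1+w)/f_T\to0$ and $n^3(1+w)^q/(f_T^4\,Ts)\to0$.

For bounded $w$, this says only that $b\to0$ and $n^3/(Ts)\to0$.

Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for the norm $\|g\|_K^2=\int g^2K$. These are rescaled Laguerre polynomials. Define

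$$Q(u)=\sum_{j<n}\pi_j(x)\pi_j(u),\qquad V=\int Q^2K^2,\qquad \mathcal E_T=\inf_{\deg g\le p}\{|m(x)-g(x)|+\|m-g\|_K\},$$

where $g$ ranges over polynomials. Also define

$$\mathcal V(N,x)=\int_0^NJ_0^2(2\sqrt{xy})\,dy=N\{J_0^2(2\sqrt{Nx})+J_1^2(2\sqrt{Nx})\}.\tag{2}$$

Thus $\mathcal V(N,0)=N$, and $\mathcal V(N,x)\sim\pi^{-1}\sqrt{N/x}$ when $Nx\to\infty$.

**Theorem 2.** *Under (B1)–(B4), the Gamma kernel estimator satisfies*

$$\hat m_p(x)-m(x)=B_T+\sqrt{v_0V/T}\;\xi_T,\qquad \xi_T\xrightarrow{d}N(0,1),\qquad B_T=O_p(\sqrt n\,\mathcal E_T).$$

*If $p\to\infty$, then $V\sim\mathcal V(n/b,x)$, whatever the behavior of $x/b$.*

**Corollary 1.** *Assume (B1)–(B3), and let $m$ be given by a convergent power series near $x_0$. There is $w_0>0$, depending only on $m$ and $x_0$, such that for $n=\lceil\log T\rceil$ and $b=w/n$ with $1/\log T\le w\le w_0$,*

$$\sqrt{T/\mathcal V(n/b,x)}\,\{\hat m_p(x)-m(x)\}\xrightarrow{d}N(0,v_0).$$

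*For fixed $w$, the asymptotic variance of $\hat m_p(x)$ is $v_0\log T/(\pi\sqrt{wx}\,T)$ at a fixed $x>0$, and $v_0\log^2T/(wT)$ at $x=0$.*

**Proof.** See Appendix A for both results. ■

We turn to efficiency. Let $\mathcal A=\mathcal A(\gamma,M)$ consist of the real functions on $[0,\infty)$ that extend analytically to the parabolic region $\{z:|\operatorname{Im}\sqrt z|<\gamma\}$ and satisfy $|m(z)|\le M(1+|z|)^q$ there. For suitable $\gamma$, $M$ and $q$, this covers any rational function without poles on $[0,\infty)$. We hold the law of $\{(X_t,\epsilon_t)\}$ fixed and let $m$ vary in $\phi(Y_t)=m(X_t)+\epsilon_t$. Put

$$N_T=\Big(\frac{\log T}{4\gamma}\Big)^2,\qquad \psi_T^2=\frac{v_0\,\mathcal V(N_T,x)}T.$$

**Theorem 3.** *Assume (B1)–(B3). Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$.*

*(a) Suppose that $f(u)\ge c\exp(-Cu^a)$ for some $a\ge1$. Let $w\to\infty$ with $w^a=o(\log\log T)$, and take*

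$$n=\Big\lceil(w^{1/2}+w^{1/4})\frac{\log T}{4\gamma}\Big\rceil,\qquad b=\frac wn.\tag{3}$$

*Then $\{\hat m_p(x)-m(x)\}/\psi_T\xrightarrow{d}N(0,1)$ uniformly over $\mathcal A$, and*

$$\sup_{m\in\mathcal A}E\,\ell\Big(\frac{\hat m_p(x)-m(x)}{\psi_T}\Big)\to E\ell(\xi).$$

*(b) Suppose that, given the regressors, the $\epsilon_t$ are independent $N(0,\sigma^2(X_t))$, and that $\inf\sigma^2>0$. Then every sequence of estimators $\tilde m_T$ satisfies*

$$\liminf_{T\to\infty}\sup_{m\in\mathcal A}E\,\ell\Big(\frac{\tilde m_T-m(x)}{\psi_T}\Big)\ge E\ell(\xi).$$

**Proof.** See Appendix A. ■

#### 2.2.1 Discussion of results

**Fixed degree.** At a fixed $x>0$, Theorem 1 needs only $b^{1/2}T\to\infty$. With the Gamma kernel, GH require $bT\to\infty$ for the level and $b^3T\to\infty$ for the slope. The second requirement excludes the optimal order $b\asymp T^{-2/5}$.

The constants agree with theirs except for the RIG variances at the boundary. There $\int k^2$ diverges as $\kappa\downarrow1$, and their closed form is an approximation for large $\kappa$.

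Part (c) is the asymmetric kernel counterpart of the boundary theorem of Cai (2001). The multiplier $\lambda_0$ is nonzero only for the Gamma kernel at the boundary, where $\int zk=1$.

**Diverging degree.** When $p\to\infty$, the variance depends on $(p,b)$ only through $p/b$. The boundary layer shrinks from width $b$ to width $b/p$, and the interior formula already holds at $x=\kappa b$ for fixed $\kappa>0$. No derivative of the design density is needed.

**Efficiency.** The efficient variance $\psi_T^2$ is asymptotically

$$\frac{\sigma^2(x)\log T}{4\pi\gamma\sqrt x\,f(x)\,T}\quad\text{at a fixed }x>0,\qquad\frac{\sigma^2(0)\log^2T}{16\gamma^2f(0)\,T}\quad\text{at }x=0.$$

Formula (2) describes the transition, which takes place for $x$ of order $(\log T)^{-2}$. The substitution $y=\sqrt x$ turns the parabolic region into a strip, and gives the Gamma kernel a constant width in the interior. This explains why a tuning that does not depend on $x$ can be efficient at every point.

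### 2.3 Selection of the Degree and the Smoothing Parameter

In Corollary 1, letting $w\to0$ slowly removes any need to know $w_0$. The cost is an arbitrarily slowly growing factor in the variance. Rule (3) requires $\gamma$, but not $x$, $M$, $\sigma^2$ or the mixing rate, and the choice $w=\log\log\log T$ is valid for every $a$. These rules are asymptotic, and we make no claim about their accuracy in small samples.

## 3 Conclusion

The limit theory of asymmetric kernel regression extends to all fixed degrees, and for the Gamma kernel to diverging degrees, under one mixing condition. For analytic regression functions this gives nearly parametric rates. Under the conditions of Theorem 3 it gives the exact minimax constant up to the boundary. Open questions include a data-driven choice of $(p,b)$ and diverging degrees for the IG and RIG kernels.

## A Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

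Put $z_t=(X_t-x)/h$ and $k_T(z)=hK(x+hz)$. Suppose that $F_T$ vanishes for $z<-x/h$, that $|F_T(z)|\le Ce^{-c|z|}$, and that $F_T\to F$ almost everywhere. Lemma B1 with $g_T(u)=h^{-1/2}F_T\{(u-x)/h\}$, together with dominated convergence, gives

$$\frac1{Th}\sum F_T(z_t)\xrightarrow{p}f(x_0)\int F,\qquad\frac1{\sqrt{Th}}\sum F_T(z_t)\epsilon_t\xrightarrow{d}N\Big(0,\sigma^2(x_0)f(x_0)\int F^2\Big).\tag{4}$$

By Lemma B2, this applies to $k_T$ times any pointwise convergent, uniformly polynomially bounded sequence of functions.

**Part (a).** Let $h^{p+1}r_T(z)$ be $m(x+hz)$ minus its Taylor polynomial of degree $p$ at $z=0$. Then $r_T(z)\to m^{(p+1)}(x_0)z^{p+1}/(p+1)!$. Taylor's theorem near $x_0$, and (B2) elsewhere, give $|r_T(z)|\le C(1+|z|)^{p+1+q}$. By the normal equations, the left side in (a) equals

$$\Big\{\sum k_T(z_t)\mathbf z_t\mathbf z_t^\top\Big\}^{-1}\sum k_T(z_t)\mathbf z_t\{h^{p+1}r_T(z_t)+\epsilon_t\}.$$

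Now apply (4) and the Cramér-Wold device.

**Part (b).** Expand $m$ to degree one and treat the remainder as in (a). The linear term contributes $hm'(x)\sum k_T(z_t)z_t/\sum k_T(z_t)$. Let $\bar z=E\{k_T(z_t)z_t\}/Ek_T(z_t)$, which is bounded. The sum $\sum k_T(z_t)(z_t-\bar z)$ is centered and has variance $O(Th)$. So the contribution is $hm'(x)\bar z+O_p(h/\sqrt{Th})$, as claimed.

**Part (c).** The function $zk(z)$ takes both signs and is smooth at its maximum and minimum. Hence $\lambda\mapsto\int zk/(1+\lambda zk)$ decreases strictly from $+\infty$ to $-\infty$ on the interval where $\inf(1+\lambda zk)>0$. This determines $\lambda_0$.

By Lemma B2, $1+\lambda zk_T\ge c$ for all $\lambda$ near $\lambda_0$ and all large $T$. Thus $F_{T,\lambda}=k_T/(1+\lambda zk_T)$ and its $\lambda$-derivative are bounded by $Ce^{-c|z|}$. For small $\eta>0$, (4) shows that $\sum z_tF_{T,\lambda}(z_t)$ changes sign between $\lambda_0-\eta$ and $\lambda_0+\eta$ with probability tending to one. Therefore $\hat\lambda$ exists with probability tending to one, and $\hat\lambda\xrightarrow{p}\lambda_0$.

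The constraint removes the linear Taylor term. With $r_T$ defined for $p=1$,

$$\hat m^{rnw}(x)-m(x)=\frac{\sum F_{T,\hat\lambda}(z_t)\{h^2r_T(z_t)+\epsilon_t\}}{\sum F_{T,\hat\lambda}(z_t)}.$$

Let $S(\lambda)$ be any of the three sums here, normalized as in (4). We have $E|S'(\lambda)|\le C$, by Lemma B1(a) in the case of the error sum. Hence

$$E\sup_{|\lambda-\lambda_0|\le\eta}|S(\lambda)-S(\lambda_0)|\le C\eta.$$

We may therefore replace $\hat\lambda$ by $\lambda_0$ and apply (4). ■

### A.2 Proofs of Theorem 2 and Corollary 1

Let $P=(\pi_0,\dots,\pi_{n-1})^\top$, so that $|P(x)|^2=Q(x)$. Define

$$D(u)=K(u)|P(u)|^2,\qquad\Lambda=K(x)Q(x),\qquad\rho(du)=\frac{Q(u)^2K(u)}{Q(x)}\,du.\tag{5}$$

Then $\int D=n$, and $\rho$ is a probability measure with density at most $D$. By Lemma B3(b) and (B4), $\rho$ converges weakly to the point mass at $x_0$. Also put

$$\hat G=\frac1T\sum K(X_t)P(X_t)P(X_t)^\top,\qquad G=E\hat G,\qquad\mathbf e=\frac1T\sum K(X_t)P(X_t)\epsilon_t.$$

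Since $(\log K)'(u)=(x/u-1)/b$, the mode of $K$ is $x$. Moreover, $K(u)\le K(x)e^{-u/(4b)}$ for $u\ge4x_0+4$ and large $T$. Together with (B1), this gives

$$K(u)\omega(u)\le CK(x)\{f(u)+b\}\le CK(x)\qquad(u\ge0).\tag{6}$$

Each fixed moment of $K$ is bounded in $T$.

The proof requires one lemma. Its second part adapts the localization of Christoffel functions in Nevai (1979).

**Lemma A1.** *Assume (B1)–(B4) and put $\mathbf r=G^{-1}P(x)-P(x)/f(x_0)$. Then:*

*(i) $\lambda_{\min}(G)\ge3f_T/4$ and $\|\hat G^{-1}-G^{-1}\|=o_p(n^{-1/2})$;*

*(ii) $P(x)^\top G^{-1}P(x)=O\{Q(x)\}$ and $\mathbf r^\top G\mathbf r=o\{Q(x)\}$.*

**Proof of Lemma A1.** (i) Let $g$ have degree less than $n$. By Lemma B3(a) and Chebyshev's inequality, at least three quarters of $\int g^2K$ comes from $|u-x|\le8\sqrt{w(x+w)}$. This gives the eigenvalue bound.

Applying Lemma B3(a) $q/2$ times gives $\int D\omega\le Cn(1+w)^q$. Lemma B1(a), used entry by entry, and Lemma B3(c) then yield

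$$E\|\hat G-G\|^2\le\frac CT\int D^2\omega\le\frac{Cn^2(1+w)^q}{Ts}=o(f_T^4/n).$$

Since $f_T$ is bounded, $\lambda_{\min}(\hat G)\ge f_T/2$ with probability tending to one. The bound on the inverses follows.

(ii) The quantity $P(x)^\top G^{-1}P(x)$ is the supremum of $g(x)^2$ over polynomials of degree less than $n$ with $\int g^2Kf=1$. Each such $g$ satisfies $\|g\|_K^2\le2/f_T$ and $g(x)=\int gQK$. Split this integral at $|u-x|=\eta$. The Cauchy-Schwarz inequality and Lemma B3(b) give

$$\frac{|g(x)|}{\sqrt{Q(x)}}\le\Big\{\inf_{u\ge0,\,|u-x|\le\eta}f(u)\Big\}^{-1/2}+\Big\{\frac{4b(x+w)}{\eta^2f_T}\Big\}^{1/2}.$$

Letting $T\to\infty$ and then $\eta\to0$ shows that $P(x)^\top G^{-1}P(x)/Q(x)\le1/f(x_0)+o(1)$. Consequently,

$$0\le\frac{\mathbf r^\top G\mathbf r}{Q(x)}=\frac{P(x)^\top G^{-1}P(x)}{Q(x)}-\frac2{f(x_0)}+\frac{\int f\,d\rho}{f(x_0)^2}\le o(1).\quad■$$

#### A.2.1 Proof of Theorem 2

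Write $\hat m_p(x)-m(x)=B_T+P(x)^\top\hat G^{-1}\mathbf e$, where $B_T$ is the error of the fit to the noiseless values $m(X_t)$.

**The bias.** The fit reproduces polynomials of degree at most $p$. If $g$ is such a polynomial and $|m-g|\le R$, the Cauchy-Schwarz inequality gives

$$|B_T|\le R(x)+\{P(x)^\top\hat G^{-1}P(x)\}^{1/2}\Big\{\frac1T\sum K(X_t)R(X_t)^2\Big\}^{1/2}.\tag{7}$$

Lemma A1, the bound $Q(x)\le n$ and Markov's inequality show that the right side is $R(x)+O_p(\sqrt n\,\|R\|_K)$. This proves the bound on $B_T$.

**Linearization.** Lemma B1(a) and (6) give $E|\mathbf e|^2\le CnK(x)/T$. By Lemma A1(i),

$$P(x)^\top(\hat G^{-1}-G^{-1})\mathbf e=o_p(\sqrt{\Lambda/T}).$$

The same two bounds and both parts of Lemma A1 give

$$E(\mathbf r^\top\mathbf e)^2\le\frac CT\int(\mathbf r^\top P)^2K^2\omega\le\frac{CK(x)}T(\mathbf r^\top G\mathbf r+b|\mathbf r|^2)=o(\Lambda/T).$$

Lemma B4 gives $V\ge c\Lambda$. With $g_T=QK/\sqrt V$, we therefore have

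$$\sqrt{T/V}\,P(x)^\top\hat G^{-1}\mathbf e=\frac1{f(x_0)\sqrt T}\sum g_T(X_t)\epsilon_t+o_p(1).$$

**Normality.** We check the conditions of Lemma B1(b). By (6), $g_T^2\omega\,du\le C\,d\rho$, so $\int g_T^2\omega$ is bounded. Since $\int g_T^2=1$, $\sigma^2f\le C\omega$ and $\rho$ concentrates at $x_0$, we also get $\int g_T^2\sigma^2f\to\sigma^2(x_0)f(x_0)$. Finally, Lemma B3(c) gives

$$\Big(\int|g_T|\omega\Big)^2\le\frac{Q(x)}V\int K\omega^2\le\frac C{K(x)}\le Cs\to0,\qquad\sup g_T^2\le\frac\Lambda V\sup D\le\frac{Cn}s=o(T).$$

The normal limit follows. The formula for $V$ is part of Lemma B4. ■

#### A.2.2 Proof of Corollary 1

Take $w_0\le1$. Condition (B4) holds because $w$ is bounded and $s\ge b\ge c/\log^2T$.

For some $r>0$ and all $x$ near $x_0$, the Taylor coefficients of $m$ at $x$ are bounded by $Cr^{-j}$, and the series represents $m$ for $|u-x|\le r/2$. Let $g$ be the Taylor polynomial of degree $p$. Bounding the tail of the series when $|u-x|\le r/2$, and $|m|+|g|$ otherwise, we obtain

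$$|m(u)-g(u)|\le C(2|u-x|/r)^n\omega(u)\qquad(u\ge0).$$

Lemma B3(a) gives $\|(u-x)^{2n}\|_K\le(C\sqrt w)^{2n}$. By the Cauchy-Schwarz inequality, $\mathcal E_T\le C(C_1\sqrt w)^n$, with $C_1$ depending only on $r$ and $x_0$. If $C_1\sqrt{w_0}\le1/e$, then $B_T=O_p(\sqrt n/T)$. This is negligible because $V\ge c\Lambda\ge cK(x)\ge c$. ■

### A.3 Proof of Theorem 3

The function $J_0^2+J_1^2$ is positive and decreasing on $[0,\infty)$, its derivative at $z$ being $-2J_1(z)^2/z$. The two expressions in (2) therefore give

$$1\le\mathcal V(\lambda N,x)/\mathcal V(N,x)\le\lambda\qquad(\lambda\ge1).\tag{8}$$

We need the following quantitative form of the classical decay of Hermite coefficients for functions analytic in a strip (Hille, 1940).

**Lemma A2.** *Let $w\to\infty$ and $b\to0$. For large $T$ there is a function $R$ such that every $m\in\mathcal A$ satisfies $|m-g|\le R$ for some polynomial $g$ of degree at most $p$, and*

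$$R(x)+\|R\|_K\le Cn^{q+2}\exp\Big\{-2\gamma\sqrt{n/b}\,\Big(1-\frac{C\log w}{\sqrt w}\Big)\Big\}.$$

**Proof of Lemma A2.** Put $\theta=w^{-1/2}$, $b'=b/(1-2\theta)$ and $\Delta=\gamma/\sqrt{b'}$. For large $T$ we have $b'\le1$ and $\Delta\ge1$. The function $F(y)=m(b'y^2)$ is even and analytic in $|\operatorname{Im}y|<\Delta$, where it is bounded by $M(1+|y|^2)^q$.

Let $c_j$ be its coefficients in the Hermite polynomials $H_j/\sqrt{2^jj!}$, which are orthonormal for $\pi^{-1/2}e^{-y^2}dy$. Their generating function gives

$$\Psi(\zeta):=\pi^{-1/2}\int_{\mathbb R}F(y)e^{-(y-\zeta)^2}dy=\sum_jc_j(2^j/j!)^{1/2}\zeta^j.$$

Moving the line of integration toward $\zeta$ within the strip yields

$$|\Psi(\zeta)|\le C(1+|\zeta|^2)^q\exp\{(|\operatorname{Im}\zeta|-\Delta)_+^2\}.$$

Cauchy's estimate on $|\zeta|=\sqrt{j/2}$ and Stirling's formula then give

$$|c_j|\le Cj^{q+1/4}\exp(\Delta^2-\Delta\sqrt{2j})\qquad(j\ge1).$$

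The odd coefficients vanish, so the terms with $j<2n$ form a polynomial $g$ of degree at most $p$ in $u=b'y^2$. We also have $|H_j(y)|\le\sqrt{2^jj!}\,e^{y^2/2}$ (NIST 18.14.9). Summing over $j\ge2n$ shows that

$$|m(u)-g(u)|\le R(u):=Cn^{q+2}\exp\{\Delta^2-2\Delta\sqrt n+u/(2b')\}.$$

The inequality $y^{x/b}e^{-y}\le\Gamma(x/b+1)$, used at $y=\theta u/b$, gives $K(u)\le b^{-1}\theta^{-x/b}e^{-(1-\theta)u/b}$. Hence $\int e^{u/b'}K\le\theta^{-1-x/b}$.

Because $\theta\sqrt{n/b}=1/b$, we have $2\Delta\sqrt n\ge2\gamma\sqrt{n/b}-4\gamma/b$. Also $\Delta^2\le\gamma^2/b$. Therefore

$$R(x)+\|R\|_K\le Cn^{q+2}\exp\{-2\gamma\sqrt{n/b}+C(\log w)/b\},$$

which is the claim. ■

#### A.3.1 Proof of part (a)

Under (3), $b$ is of order $\sqrt w/\log T$, and $f_T\ge c\exp(-Cw^a)=(\log T)^{-o(1)}$. So (B4) holds. Moreover,

$$n/b\sim N_T,\qquad2\gamma\sqrt{n/b}\ge\tfrac12(1+w^{-1/4})\log T.$$

The function $R$ in Lemma A2 does not depend on $m$. Thus (7) gives

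$$\sup_{m\in\mathcal A}|B_T|=O_p\Big\{n^{q+3}T^{-1/2}\exp\Big(-\frac{\log T}{4w^{1/4}}\Big)\Big\}=o_p(T^{-1/2})=o_p(\psi_T).$$

The variable $\xi_T$ in Theorem 2 does not depend on $m$ either, and $v_0V/T\sim\psi_T^2$ by (8). Both assertions follow. ■

#### A.3.2 Proof of part (b)

As in Golubev, Levit and Tsybakov (1996), we use a one-parameter submodel in a band-limited direction. Here the Hankel transform replaces the Fourier transform. Fix $\eta\in(0,1)$, put $N=(1-\eta)^2N_T$, and define

$$L(u)=\int_0^NJ_0(2\sqrt{xy})J_0(2\sqrt{uy})\,dy,\qquad m_\vartheta=\vartheta\,\psi_TL/L(x).$$

The function $L$ is entire, and $L(x)=\mathcal V(N,x)\ge c$. Since $|J_0(z)|\le e^{|\operatorname{Im}z|}$, we have $|L|\le N$ on $[0,\infty)$ and $|L|\le NT^{(1-\eta)/2}$ in the parabolic region. As $\psi_T=O(T^{-1/2}\log T)$, it follows that $m_\vartheta\in\mathcal A$ for large $T$, uniformly over bounded $\vartheta$.

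Plancherel's theorem for the Hankel transform gives $\int L^2=L(x)$. Lommel's integral (NIST 10.22.4) gives

$$(u-x)L(u)=\sqrt N\{\sqrt u\,J_1(2\sqrt{Nu})J_0(2\sqrt{Nx})-\sqrt x\,J_0(2\sqrt{Nu})J_1(2\sqrt{Nx})\}.$$

By the Cauchy-Schwarz inequality and the bound $J_0(z)^2+J_1(z)^2\le C/z$,

$$\frac{L(u)^2}{L(x)}\le\frac{C(u+x)}{\sqrt{Nu}\,(u-x)^2}.$$

Hence the probability density $L^2/L(x)$ concentrates at $x_0$.

The log-likelihood ratio of $\vartheta$ against $0$ is $\vartheta U_T-\vartheta^2\mathcal I_T/2$, where

$$\mathcal I_T=\frac{\psi_T^2}{L(x)^2}\sum\frac{L(X_t)^2}{\sigma^2(X_t)}.$$

Under $\vartheta=0$ and given the regressors, $U_T$ is $N(0,\mathcal I_T)$. Since $f/\sigma^2$ is bounded and continuous at $x_0$, we have $E\mathcal I_T\sim\mathcal V(N_T,x)/\mathcal V(N,x)$. Summability of $\alpha(k)$ gives $\operatorname{Var}\mathcal I_T\le CT\psi_T^4N^4\to0$.

By (8), every subsequence has a further subsequence along which $\mathcal I_T\xrightarrow{p}\mathcal I\in[1,(1-\eta)^{-2}]$. Along it, the submodel is locally asymptotically normal with information $\mathcal I$. The local asymptotic minimax theorem (Hájek, 1972) states that any estimators $\tilde\vartheta_T$ then satisfy

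$$\lim_{A\to\infty}\liminf_T\sup_{|\vartheta|\le A}E_\vartheta\,\ell(\tilde\vartheta_T-\vartheta)\ge E\ell(\xi/\sqrt{\mathcal I}).$$

The right side is at least $E\ell\{(1-\eta)\xi\}$. Take $\tilde\vartheta_T=\tilde m_T/\psi_T$, note that $m_\vartheta(x)=\vartheta\psi_T$, and let $\eta\to0$. ■

## B Appendix B: Auxiliary Results

Lemma B1 handles the dependence, Lemma B2 describes the kernel profiles, and Lemmata B3 and B4 give Laguerre estimates that are uniform in $x/b$.

Lemma B1 combines two known devices. One is interpolation of covariance inequalities (Bradley and Bryc, 1985). The other is the dependent Lindeberg method (Rio, 1995; Bardet et al., 2008). For symmetric kernel density estimators, normality under the minimal bandwidth condition is in Bosq, Merlevède and Peligrad (1999).

**Lemma B1.** *Assume (B1)–(B3) and write $\|g\|_r^r=\int|g|^r\omega$.*

*(a) Both $\sum_{t\le T}g(X_t)$ and $\sum_{t\le T}g(X_t)\epsilon_t$ have variance at most $CT\|g\|_2^2$.*

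*(b) Suppose that $\|g_T\|_2=O(1)$, $\|g_T\|_1\to0$, $\sup g_T^2=o(T)$ and $\int g_T^2\sigma^2f\to v$. Then $T^{-1/2}\sum g_T(X_t)\epsilon_t\xrightarrow{d}N(0,v)$.*

**Proof of Lemma B1.** Let $\zeta$ and $\zeta'$ be complex variables, measurable with respect to the data up to time $0$ and from time $k\ge1$ on, respectively. Suppose that $|\zeta|\le1+|\epsilon_0|$ and $|\zeta'|\le1+|\epsilon_k|$. Consider the bilinear form

$$\mathcal C(g,g')=\operatorname{Cov}\{g(X_0)\zeta,\;g'(X_k)\zeta'\}.$$

Conditions (B1) and (B2) bound it by $C\|g\|_1\|g'\|_1$. Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) bounds it by $C\alpha(k)^{1-2/\delta}\|g\|_\delta\|g'\|_\delta$. Apply the Riesz-Thorin theorem with weight $\delta/(2\delta-2)$ on the second bound. This gives

$$|\mathcal C(g,g)|\le C\min\{\|g\|_1^2,\ \alpha(k)^{(\delta-2)/(2\delta-2)}\|g\|_2^2\}.\tag{9}$$

Summing over $k$ proves (a).

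For (b), fix a real $\tau$. Put $\chi_t=\tau T^{-1/2}g_T(X_t)\epsilon_t$ and $S_t=\chi_1+\dots+\chi_t$. Then

$$Ee^{iS_t}-Ee^{iS_{t-1}}Ee^{i\chi_t}=\sum_{j=1}^{t-1}\operatorname{Cov}(e^{iS_j}-e^{iS_{j-1}},\;e^{i\chi_t}-1).$$

The two arguments of each covariance are bounded in modulus by $|\chi_j|$ and $|\chi_t|$. So (9) applies with the factor $\tau^2/T$. Summing over $t$ gives

$$|Ee^{iS_T}-(Ee^{i\chi_1})^T|\le C\tau^2\sum_{k\ge1}\min\{\|g_T\|_1^2,\ \alpha(k)^{(\delta-2)/(2\delta-2)}\|g_T\|_2^2\}.$$

The right side tends to zero by dominated convergence. It remains to treat independent copies of the summands. They satisfy Lyapunov's condition, because $TE|\chi_1|^\delta\le C(\sup g_T^2/T)^{\delta/2-1}\|g_T\|_2^2\to0$. ■

**Lemma B2.** *In each case of the table, as $b\to0$, the function $k_T(z)=hK(x+hz)$ is bounded by $Ce^{-c|z|}$ and converges to $k$ almost everywhere. If $\kappa=0$ is excluded, $zk_T\to zk$ uniformly.*

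**Proof of Lemma B2.** In the boundary cases, $k_T(z)=K_{x/b,1}(x/b+z)$. The claims follow from the kernel formulas, which are jointly continuous in $(\kappa,z)$ for $\kappa>0$ (Gamma) and for $\kappa>1$ (RIG).

In the other cases, $\tau=h/x\to0$. With $r=1+\tau z>0$, the Gamma, IG and RIG profiles are

$$hK(x)e^{-(r-1-\log r)/\tau^2},\qquad(2\pi r^3)^{-1/2}e^{-z^2/(2r)},\qquad(2\pi r)^{-1/2}e^{-(z+\tau)^2/(2r)}.$$

In the first, Stirling's formula gives $hK(x)\to(2\pi)^{-1/2}$. So each profile converges locally uniformly to the normal density.

The envelope follows from $r\le1+|z|$ and $r-1-\log r\ge(r-1)^2/\{2\max(1,r)\}$. When $r<1/2$, we have $|z|>1/(2\tau)$, so half of the exponent absorbs the negative power of $r$. The envelope and the local uniform convergence give uniform convergence of $zk_T$. ■

The last two lemmata concern the Gamma kernel and use the notation (5). Put $a_j=\sqrt{jb(x+jb)}$.

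**Lemma B3.** *For all $x\ge0$, $b>0$ and $n\ge1$:*

*(a) $\|(u-x)g\|_K\le4a_j\|g\|_K$ for every polynomial $g$ of degree less than $j$;*

*(b) $Q(x)\le n$ and $\int(u-x)^2\rho(du)\le2b(x+w)$;*

*(c) $K(x)\ge1/(8s)$ and $\sup D\le Cn/s$, with $C$ absolute.*

**Proof of Lemma B3.** By scaling, take $b=1$ and write $x=\kappa$. We use three standard facts about Laguerre polynomials (Szegő, 1975, Section 5.1). The first is the recurrence

$$(u-\kappa)\pi_j=a_{j+1}\pi_{j+1}+(2j+1)\pi_j+a_j\pi_{j-1}.\tag{10}$$

The second is the differential equation for $\varphi_j=\pi_j\sqrt K$,

$$-(u\varphi_j')'+\frac{(u-\kappa)^2}{4u}\varphi_j=(j+\tfrac12)\varphi_j.\tag{11}$$

The third is the Hille-Hardy formula, for $t>0$,

$$\sum_{j\ge0}e^{-(j+1/2)t}\varphi_j(u)^2=\frac{e^{\kappa t/2-u\coth(t/2)}}{2\sinh(t/2)}\,I_\kappa\Big(\frac u{\sinh(t/2)}\Big).\tag{12}$$

**Part (a).** By (10), the operator norm is at most $2a_j+2j\le4a_j$.

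**Part (b).** Put $y_j=\pi_j(\kappa)$, $Q_j=\sum_{i<j}y_i^2$ and $d_j=a_jy_{j-1}+jy_j$, with $d_0=0$. At $u=\kappa$, (10) becomes $a_{j+1}y_{j+1}+(j+1)y_j=-d_j$. Since $a_j^2=j^2+j\kappa$, for $j\ge1$ we have

$$d_j^2+j\kappa y_j^2=(a_jy_j+jy_{j-1})^2+j\kappa y_{j-1}^2=d_{j-1}^2+j\kappa y_{j-1}^2.$$

By induction, the common value is $\kappa Q_j$. Hence

$$d_j^2\le\kappa Q_j,\qquad\max(y_j^2,y_{j-1}^2)\le Q_j/j.\tag{13}$$

The case $\kappa=0$ follows by continuity. In particular $Q_{j+1}\le(1+1/j)Q_j$, so $Q(\kappa)=Q_n\le n$.

The Christoffel-Darboux identity reads $(u-\kappa)Q=a_n(y_{n-1}\pi_n-y_n\pi_{n-1})$. With (13), it gives $\int(u-\kappa)^2d\rho\le2a_n^2/n=2(\kappa+n)$.

**Part (c).** We have $\int(u-\kappa)^2K=\kappa+2\le2s^2$. So at least half of the mass of $K$ lies within $2s$ of its mode, and $K(\kappa)\ge1/(8s)$.

If $\kappa\le1$, use (12) at $t=1/n$ and the bound $I_\kappa(z)\le e^z$. This gives $D\le e^{3/2}n$.

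If $\kappa>1$, note that $D(u)$ is the supremum of $g(u)^2$ over $g$ in the span of $\varphi_0,\dots,\varphi_{n-1}$ with $\int g^2=1$. By (11), such $g$ satisfy

$$\int\Big\{ug'^2+\frac{(u-\kappa)^2}{4u}g^2\Big\}du\le n.$$

For $u\ge\kappa/2$, this gives $g(u)^2\le2\int_u^\infty|gg'|\le2\sqrt{2n/\kappa}$. For $u<\kappa/2$, use $g(0)=0$ and $\int_0^{\kappa/2}g^2/u\le16n/\kappa^2$ to get $g(u)^2\le8n/\kappa$. ■

**Lemma B4.** *For an absolute $c>0$, $c\Lambda\le V\le\Lambda$. As $n\to\infty$, $V\sim\Lambda\sim\mathcal V(n/b,x)$ uniformly in $x\ge0$ and $b>0$.*

**Proof of Lemma B4.** Again take $b=1$ and $x=\kappa$. For the asymptotic statements it suffices to consider sequences with $n\to\infty$ and $n\kappa\to\nu\in[0,\infty]$.

**(i) Asymptotics of $\Lambda$.** Let $\mu_n$ put mass $\varphi_j(\kappa)^2$ at $(j+\frac12)/n$ for each $j\ge0$. Then $\Lambda=\mu_n[0,1]$. The Laplace transform $\hat\mu_n(\tau)$ is (12) with $u=\kappa$ and $t=\tau/n$. Put $z=\kappa/\sinh(t/2)$.

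Suppose first that $\nu=\infty$. Then $z\to\infty$, and

$$I_\kappa(z)\sim\frac{\exp\{\sqrt{\kappa^2+z^2}-\kappa\operatorname{arsinh}(\kappa/z)\}}{\sqrt{2\pi}\,(\kappa^2+z^2)^{1/4}}.$$

This is NIST 10.41.3 when $\kappa\to\infty$, and NIST 10.40.1 when $\kappa$ is bounded. The exponent equals $\kappa\coth(t/2)-\kappa t/2$ and cancels the exponent in (12) exactly. Thus

$$\sqrt{\kappa/n}\;\hat\mu_n(\tau)\to\frac1{\sqrt{4\pi\tau}}=\int_0^\infty\frac{e^{-\tau y}}{2\pi\sqrt y}\,dy.$$

The continuity theorem for Laplace transforms gives $\Lambda\sim\pi^{-1}\sqrt{n/\kappa}\sim\mathcal V(n,\kappa)$.

Suppose now that $\nu<\infty$. Then $\kappa\to0$, $z\to2\nu/\tau$ and $z^\kappa\to1$, the last because $z\ge\kappa$ eventually. The power series of $I_\kappa$ and Weber's integral (NIST 10.22.67) give

$$\frac{\hat\mu_n(\tau)}n\to\frac{e^{-2\nu/\tau}I_0(2\nu/\tau)}\tau=\int_0^\infty e^{-\tau y}J_0^2(2\sqrt{\nu y})\,dy.$$

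Hence $\Lambda\sim n\mathcal V(1,\nu)\sim\mathcal V(n,\kappa)$.

**(ii) Asymptotics of $V$.** We have $V/\Lambda=\int\{K(u)/K(\kappa)\}\,\rho(du)\le1$, and

$$0\le\log\{K(\kappa)/K(u)\}\le(u-\kappa)^2/u.$$

It therefore suffices to show that $(u-\kappa)^2/u\to0$ in $\rho$-probability.

Fix $\eta\in(0,\frac12)$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $(-\infty,1-\eta]$ and zero on $[1-\eta/2,\infty)$. Put $\chi_j=\chi(j/n)$ and $\tilde Q=\sum_j\chi_jy_j\pi_j$. By (13), $\|Q-\tilde Q\|_K^2\le2\eta Q_n$.

By (10), the coefficient of $\pi_j$ in $(u-\kappa)\tilde Q$ is

$$d_j(\chi_{j-1}-\chi_{j+1})-y_j\{j(\chi_{j+1}-2\chi_j+\chi_{j-1})+\chi_{j+1}-\chi_j\}.$$

For large $n$ it vanishes when $j\ge n$, and is otherwise at most $C_\eta(|d_j|+|y_j|)/n$ in absolute value. So (13) gives $\|(u-\kappa)\tilde Q\|_K^2\le C_\eta Q_n(1+n\kappa)/n^2$. It follows that, for $A>0$,

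$$\rho\{|u-\kappa|>A\sqrt{1+n\kappa}/n\}\le4\eta+C_\eta/A^2.$$

Thus $u-\kappa=O_p(\sqrt{1+n\kappa}/n)$ under $\rho$. If $\nu=\infty$, this implies $u/\kappa\to1$ in probability. If $\nu<\infty$, the density bound $D\le Cn$ implies $1/u=O_p(n)$. In both cases $(u-\kappa)^2/u=O_p(1/n)$, and $V\sim\Lambda$.

**(iii) The lower bound.** By (ii), only bounded $n$ remains. Split $1=\int QK$ at $|u-\kappa|=As$. The Cauchy-Schwarz and Chebyshev inequalities give

$$1\le(2AsV)^{1/2}+(2n/A^2)^{1/2}.$$

With $A=\sqrt{8n}$, this yields $V\ge c/(\sqrt n\,s)$. Since $\Lambda\le Cn/s$ by Lemma B3(c), we obtain $V\ge c\Lambda$. ■
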